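# One Bit Is Worth Exponentially Many Layers: Precision–Expressivity Tradeoffs in Deep Quantized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarti, Pitassi and Alman showed that a one-layer softmax Transformer can lose the ability to test equality when its precision falls from $p$ to $p-1$ bits. They left the multi-layer case open. We prove one-bit tradeoffs for deep Transformers, both encoders and decoders.

For every $p\ge12$, we give a string length at which equality is computed by a two-layer, one-head Transformer with query dimension $d$ and $p$-bit fixed-point arithmetic. With $p-1$ bits, and query and value dimensions at most $d$, the same task requires $2^{(1-\varepsilon_p)d-O(p+\log d)}$ heads, however they are arranged into layers. Here $\varepsilon_p<2/3$ tends to zero exponentially in $p$, and the coefficient of $d$ is asymptotically optimal.

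When the query dimension is unrestricted, we separate $p$ from $p-1$ bits for every $p\ge4$, every depth $L\ge2$, every number of heads and every value dimension. Both results have floating-point counterparts.

## 1 Introduction

Transformers (Vaswani et al., 2017) are usually deployed with many layers and few bits per number. Depth and precision both cost time and memory, so it is natural to ask whether the first can make up for the second.

**Quantization.** We study quantization of the arithmetic as well as of the stored values. A $p$-bit fixed-point number is an integer of magnitude below $2^{p-1}$ times a scale fixed in advance. Each product, sum, exponential and quotient is rounded to such a number.

**Theoretical Understanding of Precision.** Most expressivity results distinguish only broad regimes, such as constant and logarithmic precision (Merrill and Sabharwal, 2023; Li et al., 2024; Svete et al., 2026). The closest work to ours is that of Chakrabarti, Pitassi and Alman (2026), henceforth CPA. They consider equality of $(2p-1)$-bit strings under the promise $\mathbf y\le\mathbf z$, in a padded input representation. They show that one layer with one head and value dimension one solves it with $p$ bits and not with $p-1$. For floating-point softmax attention, their bounds differ by about $\log p$ bits.

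**Equality.** A second layer makes equality much easier. Each bit of $\mathbf z$ can retrieve its partner in $\mathbf y$, and the next layer can look for a mismatch. Bhattamishra et al. (2024) use this scheme with queries of logarithmic dimension. Li et al. (2024) and Brösamle and Eckstein (2026) retrieve at low precision by writing addresses in binary. These encodings carry at most one address bit per coordinate. Our separation needs more than $p-1$ address bits per $p$-bit coordinate.

**Multi-Layer Transformer Limitations.** One-layer lower bounds often have Alice send her part of the attention sums to Bob (Sanford et al., 2023; Peng et al., 2024). Rajaraman et al. (2026) give an exact one-layer hierarchy in the number of heads, for attention-only models. For deep decoders, Chen et al. (2024) prove polynomial size lower bounds. Huang et al. (2025) bound the communication of deep causal models by exploiting a finite set of keys and queries. These deep bounds do not locate a threshold to within one bit, and CPA name a multi-layer tradeoff as their open problem.

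### 1.1 Main Results

Let $L$ be the depth, $H$ the number of heads per layer, $d$ the query dimension and $d_v$ the value dimension. The function $\mathsf{EQ}_m$ tests whether two $m$-bit strings are equal.

**Theorem 1.1 (Informal).** *For all $p\ge12$ and $d\ge4$ there is an $m$ such that:*

1. *every $(p-1)$-bit Transformer for $\mathsf{EQ}_m$ with query and value dimensions at most $d$ has $LH\ge2^{(1-\varepsilon_p)d-O(p+\log d)}$;*
2. *some $p$-bit fixed-point Transformer with query dimension $d$, $L=2$ and $H=d_v=1$ computes $\mathsf{EQ}_m$.*

Where CPA exclude one layer at the lower precision, this excludes exponentially many, with arbitrary embeddings and MLPs. It needs no promise, padding or repeated tokens. For example, when $p=16$ and $d=d_v=128$, removing one bit forces $LH>10^8$. The strings are long: $m$ is exponential in $pd$. For fixed $p$ and large $d$, the bound gives $LH\ge m^{1/(4p)}$.

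Theorem 1.1 must restrict the query dimension, because two layers with unrestricted queries solve equality at every length. The one-layer theorem of CPA has no such restriction. With a different function, we obtain its counterpart at every depth.

**Theorem 1.2 (Informal).** *For all $p\ge4$, $L\ge2$ and $H,d_v\ge1$, there is an explicit Boolean-valued function such that, among Transformers with these $L,H,d_v$ and unrestricted query dimension:*

1. *none with $p-1$ bits computes it;*
2. *one with $p$ bits of fixed-point precision computes it.*

## 2 Technique Overview

The model is defined in Appendix A. All results hold with or without causal masking. Logarithms are in base two.

**Input Representations.** For equality, the tokens are $y_1,\dots,y_m,z_1,\dots,z_m$, followed by a placeholder at which the answer is read. Theorem 1.2 uses tuple-valued tokens, one of which is an exponentially large table.

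**Lower Bounds.** In a deep network, Alice does not know what Bob's tokens will ask, so she answers every possible question. For equality she enumerates the query vectors. This is a quantitative, two-way form of the idea of Huang et al. (2025). For unrestricted queries she enumerates the attention outputs that a token could have received so far. Describing a token by what it has received follows Chen et al. (2024).

**Upper Bounds.** Removing one bit shrinks each enumeration by an exponential factor. We therefore need constructions that use nearly all the possibilities counted by the lower bounds. The main difficulty is to do this when even the individual products in a query–key inner product are rounded to $p$ bits.

### 2.1 Tradeoff with Fixed-Point Precision: Equality

For $p\ge12$, put

$$J=2^{\lfloor p/2\rfloor-2},\qquad B=\frac{2^{p-1}}J,\qquad \eta=1-\frac1{\sqrt J}-\frac1{2J},\qquad \varepsilon_p=\log\frac1\eta+\frac{2p}B .$$

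Since $\eta\ge23/32$ and $2p/B\le3/16$, we have $\varepsilon_p<2/3$. Also $\varepsilon_p=O(2^{-p/4})$. Define

$$m(p,d)=2^{(p-\varepsilon_p)d-3p}/d .$$

**Theorem 2.1 (Exponential Tradeoff for Equality).** *Let $p\ge12$, $d\ge4$ and $m=\lceil m(p,d)\rceil$.*

1. *Every $(p-1)$-bit Transformer of query dimension at most $d$ that computes $\mathsf{EQ}_m$ satisfies*
$$LH\ge\frac{2^{(1-\varepsilon_p)d-3p}}{d\,(2d_v+1)(p-1)} .$$
2. *Some $p$-bit fixed-point Transformer with query dimension $d$, embedding dimension $O(d)$, $L=2$ and $H=d_v=1$ computes $\mathsf{EQ}_m$.*

The theorem is immediate from the next two lemmas.

**Lemma 2.2 (Lower Bound).** *Suppose a Transformer computes $\mathsf{EQ}_m$. If its query coordinates have $b$ bits, and its attention sums and head outputs have $a$ bits per coordinate, then*
$$m\le LH(2d_v+1)\,a\,2^{bd}.$$

**Lemma 2.3 (Upper Bound).** *Let $p\ge12$, $d\ge4$ and $m\le(L-1)H\lceil m(p,d)\rceil$. Then $\mathsf{EQ}_m$ is computed in $p$-bit fixed point with $L$ layers, $H$ heads, query dimension $d$, $d_v=1$ and embedding dimension $O(LHd)$.*

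*Proof overview.* We choose scales so that the rounded product of a query coordinate and a key coordinate is an integer in $[-J,J]$. As a function of the two coordinates, this integer jumps along hyperbolas. Our addresses are words whose letters are lattice points just beyond these hyperbolas and close to the diagonal. There are at least $\eta2^p$ letters.

Each letter has a level and a slope. A cross product of two letters is at most their average level. If distinct letters attain this bound, the query letter has the larger slope. Fixing the total level and the total slope rank therefore makes each address prefer its own key strictly. One coordinate in $B$ subtracts a constant to keep the running sum in range. Appendix B.1 gives the full proofs.

The exponent cannot be improved by much. For $p\ge13$, Lemma 2.3 at precision $p-1$ solves the instance of Theorem 2.1 whenever $(L-1)H\ge2^{(1+\varepsilon_{p-1})d}$.

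### 2.2 Tradeoff with Fixed-Point Precision: Unrestricted Queries

Fix $L\ge2$, $H$ and $d_v$, and let $r=(L-1)Hd_v$. For a number format $F$ and an integer $R\ge4$, the function $\mathsf{LOOKUP}_{F,R}$ receives these tokens in order:

1. $2(L-1)H$ address tokens in $F^{d_v}$, which together spell $(u,u')\in F^r\times F^r$;
2. a candidate $c\in[R]$;
3. a table $T:F^r\times F^r\to[R]$;
4. the placeholder.

Its value is $1$ exactly when $T(u,u')=c$.

**Theorem 2.4 (Tight Tradeoff at Every Depth).** *Let $p\ge4$, let $F$ be the $p$-bit fixed-point format, and let $R=2^{\lfloor p/2\rfloor}$. Among Transformers with $L$ layers, $H$ heads and value dimension $d_v$:*

1. *none with $p-1$ bits computes $\mathsf{LOOKUP}_{F,R}$, whatever its query dimension, embedding dimension and MLP size;*
2. *one with $p$-bit fixed-point arithmetic computes it.*

**Lemma 2.5 (Lower Bound).** *Let $b\ge3$, $|F|<2^{b+1}$ and $2R\le2^b$. If a $b$-bit Transformer with parameters $L,H,d_v$ computes $\mathsf{LOOKUP}_{F,R}$, then*

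$$\Big(\frac{|F|}{2^b}\Big)^{2r}\,\frac{\log R}{b}\le r\Big(1+2^{-b}+\frac{9r\,2^b}{4^b-1}\Big).\tag{1}$$

**Lemma 2.6 (Upper Bound).** *If $F$ contains all integers of magnitude below $R^2/2$, then a Transformer over $F$ with parameters $L,H,d_v$ computes $\mathsf{LOOKUP}_{F,R}$.*

*Proof overview.* In the first $L-1$ layers, the table token collects $u$ and the placeholder collects $u'$. In the last layer, the attention weight between these two tokens is $T(u,u')$, and the weight on the candidate is $c$. Giving the table and the candidate opposite values turns the numerator into $T(u,u')-c$. Appendix B.2 proves both lemmas and the theorem.

### 2.3 Overview of Floating-Point Results

Appendix C gives two further one-bit separations for softmax attention. The lookup separation holds in IEEE-style floating-point formats once $r$ is at least a constant times $\log p$.

The exponential separation for equality holds in those formats if each score is accumulated exactly and rounded once. Under that convention it also holds in fixed point for every $p\ge3$, including INT4 and INT8.

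## 3 Conclusion

The one-bit threshold persists at every depth. At a fixed head dimension $d$, recovering one lost bit can take about $2^d$ heads or layers. Two questions remain. One is whether Theorem 2.1 extends to $p<12$ when every product is rounded. The other is whether Theorem 2.4 holds for an explicit function with binary tokens.

## Appendix A. Notations and Preliminaries

### A.1 Transformers

Write $[n]=\{1,\dots,n\}$. An embedding maps each position and its symbol to a state vector $X_i$. Each head applies linear maps to obtain $q_i,k_i\in\mathbb R^d$ and $v_i\in\mathbb R^{d_v}$. It then computes scores, weights and outputs:

$$s_{ij}=\langle q_i,k_j\rangle,\qquad w_{ij}=\exp(s_{ij}),\qquad o_i=\frac{\sum_jw_{ij}v_j}{\sum_jw_{ij}} .$$

The sums run over all $j$ in an encoder layer and over $j\le i$ in a decoder layer.

The head outputs are added to $X_i$ through a linear map. Then $\mathrm{ReLU}(\mathrm{ReLU}(X_iW_1+b_1)W_2+b_2)$ is added to $X_i$. This is the MLP used by CPA, with the usual residual connections included; Remark B.5 removes them from Theorem 2.1. The last layer is evaluated only at the placeholder, where a designated coordinate holds the answer.

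### A.2 Computations with Bounded Precision

A *format* is a finite set $F=-F$ of integers containing $0,\pm1,\pm2$. It has $p$ bits if $|F|\le2^p$. The $p$-bit *fixed-point format* is $\{-M,\dots,M\}$, where $M=2^{p-1}-1$.

Each scalar variable of the network, such as a parameter, a query coordinate or an accumulator, has a scale $\lambda>0$ and takes values in $\lambda F$. Scales may differ between coordinates, but depend on neither the input nor the position. Thus $p$ bits describe a value completely.

Every operation is rounded to the nearest permitted value, with ties toward zero. In particular, overflow saturates. In a sum of products, each product is rounded at the scale of the accumulator. The products are then added from left to right, with rounding after every addition. Biases are added last.

The lower bounds hold in a wider model. A $b$-bit variable may range over any fixed set of at most $2^b$ values, including infinities, and rounding may follow any deterministic rule. Projections and MLPs may be arbitrary position-dependent token-wise functions.

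**Lemma A.1 (Flags).** *Over any format, one MLP can compute the indicators of any finite list of conjunctions of tests "coordinate $t$ equals $\lambda_ta_t$", where $\lambda_t$ is its scale and $a_t\in F$.*

*Proof.* For each test, use the two hidden units $\mathrm{ReLU}(\pm(X_t/\lambda_t-a_t))$ at scale $1$. Rounding preserves the sign of a nonzero integer. So both units vanish if the test holds, and otherwise one is at least $1$.

For a conjunction, the rounded sum of the negated units is $0$ if all its tests hold, and at most $-1$ otherwise. Add $1$ and apply ReLU. ∎

Our constructions write head outputs and flags into reserved coordinates that are initially zero, so residual additions are exact. Unspecified scales are $1$. A score of $0$ then gives weight $1$, while a score at most $-1$ gives weight $0$, since $e^{-1}<1/2$. Surplus heads in the last layer duplicate its first head.

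## Appendix B. Proofs of Section 2

### B.1 Proofs of the Tradeoff for Equality

*Proof of Lemma 2.2.* Alice maintains the states of the first $m$ tokens, and Bob maintains the rest. They process the layers in order. For every head and each of the at most $2^{bd}$ possible queries $q$, they do the following.

1. Alice computes the running numerator and denominator for $q$ over her tokens. She sends these $d_v+1$ numbers.
2. Bob continues the sums over his tokens and divides. He returns the $d_v$ output coordinates.

Alice's tokens form a prefix, so this reproduces every rounding exactly. In an encoder layer, both players now know the head outputs of all their tokens. In a decoder layer, Alice needs no help, and Bob stops each sum at the querying position. The rest of the layer is local. Bob learns the answer after at most $LH(2d_v+1)a2^{bd}$ bits, and the transcript has a fixed length.

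Suppose $(\mathbf y,\mathbf y)$ and $(\mathbf y',\mathbf y')$ have the same transcript. By induction on the messages, $(\mathbf y,\mathbf y')$ has that transcript too. Bob accepts it, so $\mathbf y=\mathbf y'$. Hence there are at least $2^m$ transcripts. ∎

For the upper bound, define an *address code of size $N$* to be a list of $N$ query–key pairs in dimension $d$, called codewords, with the following property. The computed score of each query is $0$ against its own key and at most $-1$ against every other key.

**Lemma B.1 (From Codes to Transformers).** *Over any format, an address code of size $N$ gives a Transformer for $\mathsf{EQ}_m$ whenever $m\le(L-1)H(N-2)$. It has query dimension $d$, $d_v=1$ and embedding dimension $O(LHd)$.*

*Proof.* **Embedding.** Partition $[m]$ into sets $I_h$ of size at most $N-2$, one for each head $h$ in the first $L-1$ layers. For head $h$, assign distinct codewords to the indices in $I_h\cup\{1\}$, and keep one spare codeword.

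- For $i\in I_h\cup\{1\}$, token $y_i$ uses the key of $i$. All other tokens use the spare key.
- For $i\in I_h$, token $z_i$ uses the query of $i$. All other tokens use the query of $1$.

The embedding stores these vectors, and the projections select them. It also stores the token's bit, a constant $1$, a placeholder flag $\pi$, and for each $h$ a flag marking the tokens $z_i$ with $i\in I_h$. A token's value is its bit.

**Retrieval.** Each query gives weight $1$ to exactly one token and weight $0$ to the rest. That token is visible under either mask. In particular, head $h$ returns $y_i$ at token $z_i$ for every $i\in I_h$.

In layer $L-1$, use Lemma A.1 to compute, for each $h$ and $\beta\in\{0,1\}$, the flag "this token is marked for $h$, its bit is $\beta$, and head $h$ returned $1-\beta$". The sum $\mu$ of these flags is $1$ at the tokens $z_i$ with $z_i\ne y_i$, and $0$ elsewhere.

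**Wrapping up.** In the last layer, use query $1$, key $\mu+\pi-1$ and value $2\pi$, padding the query and key with zeros. The numerator is $2$. The denominator is $1$ if $\mathbf y=\mathbf z$. Otherwise it is at least $2$, because rounding is monotone. The output therefore equals $2$ exactly when $\mathbf y=\mathbf z$, and the last MLP tests this. ∎

We now construct a large fixed-point code for $p\ge12$. Put

$$\Lambda=2^{2p-2}/J,\qquad \theta_j=(j-\tfrac12)\Lambda .$$

Since $J\le2^{p/2-2}$, we have $\Lambda\ge2^{3p/2}$. In particular,

$$\Lambda^2\ge2M^3\qquad\text{and}\qquad\Lambda\ge2^p.\tag{2}$$

A *data coordinate* has query scale $2^{-(p-1)}$ and key scale $J2^{-(p-1)}$. If it stores the integers $q,k\in[-M,M]$, it contributes

$$f(q,k)=\operatorname{round}(qk/\Lambda)\in[-J,J]$$

to a score of scale $1$.

A *letter of level $j\in[J]$* is a pair of integers $(q,k)\in[-M,M]^2$ such that

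$$q^2,k^2\in\big((j-1)\Lambda,\ j\Lambda\big],\qquad \theta_j<qk\le\theta_j+\min(|q|,|k|).\tag{3}$$

Its *slope* is $q/k$, which is positive.

**Lemma B.2 (Comparing Letters).** *Let $(q,k)$ and $(q',k')$ be letters of levels $i$ and $j$. Then $f(q,k')\le(i+j)/2$. Equality holds if the letters coincide. If equality holds for distinct letters, then $q/k>q'/k'$.*

*Proof.* We have $qk'\le(q^2+k'^2)/2\le(i+j)\Lambda/2$. Since ties go toward zero, $f(q,k')\le\lfloor(i+j)/2\rfloor$. Thus $f(q,k')=(i+j)/2$ exactly when $i+j$ is even and

$$qk'>(\theta_i+\theta_j)/2.\tag{4}$$

By (3), this holds when the letters coincide.

Suppose it holds for distinct letters. All four integers then have the same sign, and we may take them to be positive.

*Case 1: $i=j$.* By (3) and (4), $qk'>\theta_j\ge(q'-1)k'$ and $qk'>\theta_j\ge q(k-1)$. Hence $q\ge q'$ and $k'\ge k$. At least one inequality is strict, so $q/k>q'/k'$.

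*Case 2: $|i-j|\ge2$.* Squaring (4) gives

$$(qk')^2>\theta_i\theta_j+(\theta_i-\theta_j)^2/4\ge\theta_i\theta_j+\Lambda^2 .$$

On the other hand, (3) and (2) give

$$qk\,q'k'-\theta_i\theta_j=(qk-\theta_i)\,q'k'+\theta_i\,(q'k'-\theta_j)\le2M^3\le\Lambda^2 .$$

So $(qk')^2>(qk')(q'k)$, which again means $q/k>q'/k'$. ∎

**Lemma B.3 (Counting Letters).** *There are at least $\eta2^p$ letters.*

*Proof.* Fix $j\in[J]$ and let $x=\sqrt{j\Lambda}\le2^{p-1}$. Take any integer $q$ with

$$\theta_j/x+1<q\le\sqrt{\theta_j},\tag{5}$$

and set $k=\lfloor\theta_j/q\rfloor+1$. Then $q<k$ and $\theta_j<qk\le\theta_j+q$.

By (2), $\theta_j=x^2-\Lambda/2\le x(x-1)$. Therefore $\theta_j/(x-1)\le\theta_j/x+1<q$, which gives $k<x$ and hence $k\le M$. Also $q^2>\theta_j^2/x^2>(j-1)\Lambda$. Thus

$$(q,k),\quad(k,q),\quad(-q,-k),\quad(-k,-q)$$

are four distinct letters of level $j$. Different choices of $j$ and $q$ give different letters.

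At least $\sqrt{\theta_j}-\theta_j/x-2$ integers satisfy (5). Moreover,

$$\sqrt{\theta_j}-\frac{\theta_j}x=\sqrt\Lambda\left(\sqrt{j-\tfrac12}-\frac{j-\frac12}{\sqrt j}\right)\ge\frac{\sqrt\Lambda}2\left(\sqrt{j+1}-\sqrt j\right).$$

Indeed, the inequality is equivalent to $\sqrt{4j^2-2j}\ge j-1+\sqrt{j^2+j}$. After squaring, it becomes $(j-1)(2j+1)\ge2(j-1)\sqrt{j^2+j}$, which holds.

Summing over $j$, the number of letters is at least

$$2\sqrt\Lambda\,(\sqrt{J+1}-1)-8J\ \ge\ 2^p(1-J^{-1/2})-8J\ \ge\ \eta2^p .$$

The last step uses $16J^2\le2^p$. ∎

**Lemma B.4 (A Large Address Code).** *For $p\ge12$, the $p$-bit fixed-point format has an address code of size at least $2m(p,d)$ in dimension $d$.*

*Proof.* **The words.** Choose $\lceil\eta2^p\rceil\le2^p$ letters. Give them ranks $0,1,2,\dots$ in nondecreasing order of slope.

Split the coordinates into $g=\lceil d/B\rceil$ consecutive nonempty blocks of size at most $B$. The last coordinate of each block is an *offset coordinate* of scale $1$. The others are data coordinates. A *word* assigns a chosen letter to each of the $d-g$ data coordinates.

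The sum of a word's levels in one block lies between $0$ and $(B-1)J\le M$. The sum of all its ranks is below $d2^p$. Group the words by their $g$ level sums and their rank sum, and take a largest group. Its size $N$ satisfies

$$\begin{aligned}
\log N&\ge(d-g)(p+\log\eta)-(p-1)g-p-\log d\\
&\ge d(p+\log\eta)-(2p-1)g-p-\log d\\
&\ge(p-\varepsilon_p)d-3p-\log d+1,
\end{aligned}$$

where we used $1\le g\le d/B+1$. So $N\ge2m(p,d)$.

**Queries and keys.** Let $T_\beta\le M$ be the common level sum in block $\beta$. In a data coordinate with letter $(q,k)$, a word's query stores $q$ and its key stores $k$. In the offset coordinate of block $\beta$, the query stores $1$ and the key stores $-T_\beta$.

**Scores.** Consider the query of one word and the key of a possibly different word. The *cap* of a data coordinate is the average level of its two letters. Call the coordinate *tight* if its contribution equals its cap. By Lemma B.2, the contribution never exceeds the cap.

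Let $U_t$ be the sum of the caps and the offsets $-T_\beta$ among the first $t$ coordinates. The caps are positive, and those in block $\beta$ sum to $T_\beta$. Hence $0\le U_t\le M$ and $U_d=0$.

Let $\sigma_t$ be the computed running sum, with $\sigma_0=U_0=0$. We claim that $\sigma_t\le U_t$, with equality exactly when every data coordinate up to $t$ is tight. Assume this for $t-1$. Before rounding, the next sum is an integer at most $U_t$, with equality exactly under the stated condition. Since $U_t\le M$, rounding changes this integer only if it is below $-M$. It then becomes $-M<U_t$. This proves the claim.

So the score is $0$ if all data coordinates are tight, and at most $-1$ otherwise. For equal words they are all tight. If they were all tight for distinct words, Lemma B.2 would give the query word a larger rank wherever the words differ. This contradicts the equality of their rank sums. ∎

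*Proof of Lemma 2.3.* For $d\ge4$ we have $m(p,d)\ge3$. The code of Lemma B.4 therefore has $N-2\ge2m(p,d)-2\ge\lceil m(p,d)\rceil$. Apply Lemma B.1. ∎

**Remark B.5.** All scales in this construction are powers of two. Residual connections are also unnecessary for Theorem 2.1. Let both $y_i$ and $z_i$ use the query and key of codeword $i$, with values $2y_i+2$ and $-2z_i-2$. Give the placeholder its own codeword and value $3$.

The first head then returns $y_i-z_i$ at a token that sees both partners. It returns $2$ or $4$ at $y_i$ under a causal mask, and $3$ at the placeholder. Take $\mu$ to indicate the outputs $\pm1$ and $\pi$ to indicate the output $3$. The first MLP computes these flags and the constant $1$ from the head output alone, and the last layer works as before.

### B.2 Tight Tradeoff at Every Depth

*Proof of Lemma 2.5.* A token's *history* before layer $\ell$ is the list of head outputs it has received. With $S=2^{bHd_v}$, there are at most $S^{\ell-1}$ histories. Position, symbol and history determine a token's state, and hence its queries, keys and values.

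Apart from the table token, the number of possible position–symbol pairs is

$$C=2(L-1)H|F|^{d_v}+R+1 .$$

**Transformer to communication.** Alice holds $T$. For each layer $\ell<L$, each head and each history of the table token, she sends:

- its value vector and its score with itself;
- its scores in both directions with each of the $C$ other pairs, under each of their histories.

For each head of layer $L$ and each history of the table token, she sends its value vector and the score it receives from the placeholder under each placeholder history.

From this message, Bob can run the Transformer on any $(u,u',c)$. Suppose he knows all histories before some layer. He looks up the scores and values that involve the table token, and computes the others himself. These determine the head outputs, and so the next histories. In the last layer he needs only the placeholder's outputs.

Bob can thus recover all of $T$. The message must have at least $|F|^{2r}\log R$ bits.

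**Wrapping up.** Layer $\ell<L$ contributes at most $H(2C+d_v+1)S^{2(\ell-1)}$ numbers. Layer $L$ contributes at most $H(S^{2(L-1)}+d_vS^{L-1})$. Since $S^{L-1}=2^{br}$, the message length in bits is at most

$$bH\,4^{br}\left(1+\frac{d_v}{S^{L-1}}+\frac{2C+d_v+1}{S^2-1}\right).$$

We have $H\le r$, $d_v\le r$ and $d_v/S^{L-1}\le d_v2^{-bd_v}\le2^{-b}$. Using $|F|+1\le2^{b+1}$ and $2R\le2^b$, we also get

$$2C+d_v+1\le r\big(4|F|^{d_v}+2R+4\big)\le9r\,2^b\,4^{b(d_v-1)} .$$

Finally, $S^2-1\ge(4^b-1)4^{b(d_v-1)}$. Substituting these bounds gives (1). ∎

*Proof of Lemma 2.6.* **Scores for prescribed weights.** For $w\in[R]$, the open interval $(\ln(w-\frac12),\ln(w+\frac12))$ has length greater than $1/w\ge1/R$. Choose a multiple $s(w)$ of $1/R$ in it. Then $\exp(s(w))$ rounds to $w$. Moreover,

$$|Rs(w)|<R\ln(R+\tfrac12)<R^2/2 ,$$

since $R\ge4$. So $s(w)$ is representable at scale $1/R$, and so is $-1$.

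**Embedding.** Store a constant $1$ and a one-hot encoding of the position. In separate coordinates, store the tuple of an address token, the number $s(c)$ of the candidate at scale $1/R$, and the flags $[T(\alpha,\beta)=w]$ of the table. Each of these fields is zero on tokens of other kinds.

**Collecting the address.** In layers $1,\dots,L-1$, the key is the one-hot position and the value is the address field. A query with entry $0$ at one position and $-1$ elsewhere copies the value at that position.

Number these heads $h=1,\dots,(L-1)H$. In head $h$, the table token copies address token $h$, and the placeholder copies address token $(L-1)H+h$. Every other token attends to itself. All targets are visible under either mask.

Let $x\in F^r$ be the list of numbers a token has received. It equals $u$ at the table and $u'$ at the placeholder. By Lemma A.1, layer $L-1$ can compute

$$e_\beta=[x=\beta],\qquad g_{\alpha,\beta,w}=[x=\alpha\text{ and the flag }[T(\alpha,\beta)=w]\text{ is set}]$$

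for all $\alpha,\beta\in F^r$ and $w\in[R]$.

**The last layer.** Keys and scores have scale $1/R$. The query is $((e_\beta)_\beta,1)$. Key coordinate $\beta$ is $\sum_{\alpha,w}s(w)g_{\alpha,\beta,w}$. The final key coordinate is $0$ at the table, $s(c)$ at the candidate and $-1$ elsewhere. Each of these linear forms, and each score, has at most one nonzero term and is therefore exact.

The placeholder thus gives weight $T(u,u')$ to the table, $c$ to the candidate and $0$ to everything else. Let the first value coordinate be $1$ at the table and $-1$ at the candidate. The numerator is exactly $T(u,u')-c$, and the denominator is positive.

If the numerator is nonzero, the denominator is exactly $T(u,u')+c<2R$. At output scale $1/(2R)$, the quotient then rounds to a nonzero number. The final MLP tests whether the output is zero. ∎

*Proof of Theorem 2.4.* Since $R^2/2\le2^{p-1}$, Lemma 2.6 gives item 2.

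For item 1, Lemma 2.5 applies with $b=p-1$, and we show that (1) fails. It would imply

$$\begin{aligned}
\tfrac23\left(\tfrac{15}8\right)^{2r}&\le r\left(\tfrac98+\tfrac87r\right)&&\text{if }p=4,\\
\tfrac12\left(\tfrac{31}{16}\right)^{2r}&\le r\left(\tfrac{17}{16}+\tfrac{48}{85}r\right)&&\text{if }p\ge5 .
\end{aligned}$$

At $r=1$, the left sides exceed $2.34$ and $1.87$, while the right sides are below $2.27$ and $1.63$. Increasing $r$ by one multiplies each left side by more than $3.5$. The corresponding factor on the right is largest at $r=1$, where it is below $3.1$. Both inequalities therefore fail for all $r\ge1$. ∎

## Appendix C. Tradeoff with Floating-Point Precision

Consider an IEEE-style format with subnormals, $e\ge3$ exponent bits and $t\ge2$ stored mantissa bits, so that $p=1+e+t$. In units of its smallest positive number, its finite values form a format $F$ in the sense of Appendix A.2, whose rounding rule we keep. This set contains $\{-7,\dots,7\}$, and

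$$|F|=2^p(1-2^{-e})-1\ge\tfrac34\,2^p .$$

**Theorem C.1 (Tight Floating-Point Tradeoff).** *Let $F$ be such a format, and suppose $(9/4)^r\ge2pr^2$. (For $p\le64$ it suffices that $r\ge13$.) Among Transformers with parameters $L,H,d_v$:*

1. *none with $p-1$ bits computes $\mathsf{LOOKUP}_{F,4}$;*
2. *one over $F$, with every operation rounded, computes it.*

*Proof.* Item 2 is Lemma 2.6. For item 1, apply Lemma 2.5 with $b=p-1$ and $R=4$. The left side of (1) is at least $2(9/4)^r/b>4r^2$. The right side is at most $r(\frac98+\frac87r)<3r^2$. So (1) fails. ∎

Say that scores are *fused* if each query–key inner product is computed exactly and rounded once.

**Theorem C.2 (Equality with Fused Scores).** *Fix a $p$-bit format $F$ with $|F|\ge\frac34\,2^p$. This includes the formats above and fixed point for every $p\ge3$. Let $\Gamma=\max F$, and let $d$ be large enough that $m=\lceil|F|^{d-1}/(d\Gamma^2)\rceil-2$ is positive.*

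1. *Every Transformer for $\mathsf{EQ}_m$ with query dimension $d$, $(p-1)$-bit queries, and $a$-bit attention sums and head outputs satisfies*
$$LH(2d_v+1)\,a=\Omega_F\big((3/2)^d/d\big),$$
*whether or not its scores are fused.*
2. *Some Transformer over $F$ with fused scores, query dimension $d$, $L=2$ and $H=d_v=1$ computes $\mathsf{EQ}_m$.*

*Proof.* The proof of Lemma 2.2 does not depend on how a score is obtained from its query and key. It gives $LH(2d_v+1)a\ge m2^{-(p-1)d}$, which proves item 1.

For item 2 we use the sphere argument of Behrend (1946). Squared norms of vectors in $F^{d-1}$ take at most $d\Gamma^2$ values. So at least $m+2$ vectors share one squared norm $\rho$, which must be positive.

Give each such vector $x$ the query $(x,1)$ and the key $(x,-\rho)$, storing the last key coordinate at scale $\rho$. The exact score of $x$ against $x'$ is

$$\langle x,x'\rangle-\rho=-\tfrac12\|x-x'\|^2 .$$

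This is an integer, equal to $0$ if $x=x'$ and at most $-1$ otherwise. Rounding preserves both properties. We have an address code of size $m+2$, and Lemma B.1 completes the proof. ∎
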